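# A Sharp Lower Error Bound for Improper Half-space Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much an algorithm learning half-spaces under the uniform distribution on the sphere in $\mathbb R^N$ can gain by returning a classifier that is not a half-space. For $m=O(N)$ examples and every target, the expected error of any orthogonally equivariant algorithm is at least that of the Bayes point minus $O(\sqrt m/N^{5/2})$. If $m\to\infty$ and $m/N$ has a finite limit, this order is attained, and we compute the leading constant. For large $N$ and $m=O(N)$, the Bayes point with one additional example has a smaller average error than every algorithm without it. The proof expresses the gain through the third moments of the version space.

## 1 Introduction

Maurer and Pontil [13] bound from below, for every target, the error of a symmetric algorithm that learns a half-space from $m<N$ points drawn from the uniform distribution $\sigma$ on the unit sphere $\mathcal S\subset\mathbb R^N$. They also identify the best such algorithm, the Bayes point $f^*$, whose expected error we write $\Omega_m(f^*)$. Both statements concern *proper* algorithms, whose hypothesis is again a half-space. The following theorem says how much better one can do with arbitrary hypotheses.

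**Theorem 1.** *(i) For every $\alpha_0>0$ there is a constant $C$ such that, if $1\le m\le\alpha_0N$ and $f$ is any symmetric algorithm, proper or not, then for every $u\in\mathcal S$*

$$\mathbb E_{\mathbf x\sim\sigma^m}\,\mathrm{err}_u\big(f(\mathbf x,u(\mathbf x))\big)\ \ge\ \Omega_m(f^*)-C\,\frac{\sqrt m}{N^{5/2}}.$$

*(ii) If $m\to\infty$ and $m/N\to\alpha\in[0,\infty)$, then for every $u$ the minimum of the left side over symmetric algorithms equals*

$$\Omega_m(f^*)-\big(\Gamma(\alpha)+o(1)\big)\frac{\sqrt m}{N^{5/2}},\qquad \Gamma(\alpha)=\frac1{12\pi}\sqrt{\frac{1-q}{J_1}}\;\frac{J_3}{(1-\alpha J_2)^3}\in(0,\infty).$$

To define the constants, let $\Phi$ be the standard normal distribution function, $\ell=\ln\Phi$, and

$$J_k(q)=2\,\mathbb E\big[\Phi(t)\,\ell^{(k)}(t)^2\big],\qquad t\sim\mathcal N\big(0,\,q/(1-q)\big).$$

In the theorem $q\in[0,1)$ is the unique solution of $q=\alpha J_1(q)$, and $J_k=J_k(q)$. For example, $\Gamma(0)=\sqrt{2/\pi}\,(4/\pi-1)^2/(12\pi)$.

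The minimum in (ii) is attained by the majority vote of all half-spaces consistent with the sample. Earlier comparisons of the vote with the Bayes point either lose a constant factor or show that the two errors have the same limit, without a rate. By Theorem 1 their difference has order exactly $N^{-2}$ when $m$ is proportional to $N$. This is much less than the value of a single example. Consequently, for any fixed expected error and large $N$, the proper and improper sample complexities differ by at most one.

Unlike the bound of [13], ours concerns the expected error and not its deviations. In return it covers all hypotheses, allows any bounded ratio $m/N$, and is sharp in its second-order term. We make no claim for $m/N\to\infty$.

Section 2 fixes notation and Section 3 contains the proof. Section 4 reviews earlier work, and Section 5 compares improper hypotheses with additional data.

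## 2 Notation

A classifier is a measurable map $h:\mathcal S\to\{-1,1\}$. A vector $u\ne0$ defines the classifier $u(x)=\operatorname{sgn}\langle u,x\rangle$, and $\mathrm{err}_u(h)=\sigma\{x:h(x)\ne u(x)\}$. For a vector $w$, the error $\mathrm{err}_u(w)$ is the angle between $u$ and $w$ divided by $\pi$.

An algorithm $f$ maps labeled samples to classifiers. It is *symmetric* if $f(V\mathbf x,\mathbf y)(Vx)=f(\mathbf x,\mathbf y)(x)$ for all orthogonal $V$. Put

$$\Omega_m(f)=\mathbb E_{u\sim\sigma}\mathbb E_{\mathbf x\sim\sigma^m}\,\mathrm{err}_u\big(f(\mathbf x,u(\mathbf x))\big).$$

For symmetric $f$ the inner expectation does not depend on $u$. The Bayes point $f^*$ minimizes $\Omega_m$ among proper algorithms, and the majority vote $f^\circ$ minimizes it among all algorithms. Both are symmetric (for $f^*$ see [13]). So Theorem 1 is a statement about $\Omega_m(f^*)-\Omega_m(f^\circ)$. Only directions matter, so we may take targets and inputs to be Gaussian.

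We write $\gamma$ for the standard Gaussian measure, $\varphi=\Phi'$, $\|\cdot\|$ for the Euclidean norm of a vector or tensor, and $\|\cdot\|_n$ for the $L^n$ norm of a random variable. A *cone* is a closed convex cone $K\ne\mathbb R^N$ with nonempty interior. Let $g$ have law $\nu=\gamma(\cdot\mid K)$. Primes on random variables mark independent copies, and $\nu[\cdot]$ denotes expectation over $g$ and its copies. Set

$$\mu=\nu[g],\quad \bar g=g-\mu,\quad A=\nu[\bar g^{\otimes2}],\quad T=\nu[\bar g^{\otimes3}],\quad s=\frac{\operatorname{tr}A}N,\quad\chi=\frac{\operatorname{tr}A^2}N,$$

$$Q=\bar g^{\otimes2}-A,\qquad Y=\bar g^{\otimes3}-3\operatorname{Sym}(A\otimes\bar g)-T,$$

where Sym averages over permutations of the indices. The fourth cumulant tensor is $\kappa=\nu[\bar g\otimes Y]$. Contraction with a vector or matrix is written $T(a)$ or $T(M)$.

Let $e=\mu/\|\mu\|$, write $g=g_ee+g_\perp$ with $g_\perp\perp e$, and put

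$$r=\frac{\|g_\perp\|}{\sqrt{sN}},\quad v=\frac{g_\perp}{\|g_\perp\|},\quad R=\langle v,v'\rangle,\quad \theta=\frac{g_e}{\|\mu\|r},\quad L=\frac{\|\mu\|}{\sqrt{sN}},\quad\varepsilon=\frac{\|\mu\|}{N^{3/2}}.$$

The excess error of a half-space and the gap of the cone are

$$\mathrm{exc}(w)=\nu[\mathrm{err}_g(w)]-\min_h\nu[\mathrm{err}_g(h)],\qquad \mathrm{gap}(K)=\min_w\mathrm{exc}(w).$$

We fix $\beta>0$ and call $K$ *thick* if $\gamma(K)\ge e^{-\beta N}$. Constants $c,C>0$ may depend on $\beta$, and all $O$ and $o$ terms are uniform over thick cones.

For a random tensor $X$ let $[X]=\sup_{\|M\|=1}\|\langle M,X\rangle\|_2$. The Cauchy–Schwarz inequality, applied to each coordinate of a random tensor $W$, gives

$$\|\nu[W\otimes X]\|\le\|W\|_2\,[X].\tag{1}$$

We use three groups of standard facts.

**(F1)** By Caffarelli's theorem [5], $g=\Psi(\zeta)$ with $\zeta\sim\gamma$, where $\Psi$ is Lipschitz with symmetric Jacobian $0\preceq\nabla\Psi\preceq I$. Hence $\nu$ inherits the following Gaussian inequalities [10]:

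- $\operatorname{Var}F\le\nu[\|\nabla F\|^2]$ (Poincaré);
- $\|F-\nu[F]\|_n\le C\sqrt n\operatorname{Lip}(F)$;
- the squared quadratic Wasserstein distance from $\nu$ to $\nu(\cdot\mid E)$ is at most $2\ln(1/\nu(E))$.

**(F2)** For unit vectors $v,v'$ and a standard Gaussian vector $x$, the Hermite polynomials satisfy $\mathbb E[\mathrm{He}_k(\langle v,x\rangle)\mathrm{He}_l(\langle v',x\rangle)]=k!\langle v,v'\rangle^k\delta_{kl}$. Moreover

$$\mathbf 1\{\lambda+\omega>0\}=\sum_{k\ge0}\Phi^{(k)}(\lambda)\frac{\mathrm{He}_k(\omega)}{k!},\qquad|\Phi^{(k+1)}|\le\sqrt{k!},$$

the last bound following from Fourier inversion. The Gaussian $L^4$ and $L^2$ norms of cubic polynomials are equivalent, uniformly in the dimension.

**(F3)** A nonnegative log-concave variable has variance at most its squared mean. A log-concave density on the line is at most the reciprocal of its standard deviation. An isotropic log-concave density in the plane exceeds a positive absolute constant on the disc of radius $1/9$. For the last two statements see [12].

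## 3 Proofs

The vote differs from the half-space $e$ only because a test point orthogonal to $e$ need not split the version space into equal halves. We expand this imbalance in Hermite polynomials. Tilting $e$ removes the linear term, the cubic term is given by $T$, and the remainder is negligible. This yields a formula for the gap of a thick cone (Proposition 1). We then compute $\|T\|^2$ for the random version space by integrating by parts and adding one example at a time.

**Lemma 1.** *Let $K$ be a cone.*

*(i) $\langle\mu,\cdot\rangle\ge0$ on $K$, $\ \operatorname{tr}A=N-\|\mu\|^2$, and $\frac12\le\|\mu\|^2\le2\ln(1/\gamma(K))$.*

*(ii) $[\bar g]\le1$, $[Q]\le2$ and $[Y]\le6$. Consequently $\|T(a)\|\le2\|a\|$, $\|T(M)\|\le2\|M\|$, $\|T\|\le2\sqrt N$, $\|\kappa\|\le6\sqrt N$ and $[\bar g^{\otimes3}]\le C\sqrt N$.*

*(iii) If $K$ is thick, $n$ is fixed and $N$ is large, then $s\ge c$, and in $L^n$*

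$$\frac1r,\ \frac1{1-|R|}=O(1),\qquad r-1,\ R=O(N^{-1/2}),\qquad\langle\bar g,\bar g'\rangle=O(\sqrt N),\qquad\langle Q,Q'\rangle=O(N).$$

*Proof.* (i) If $w\in K$ and $t\ge0$, then $K\subseteq K-tw$. Differentiating $\gamma(K-tw)$ at $t=0$ gives $\langle\mu,w\rangle\ge0$.

The length of $g$ has the same law as under $\gamma$ and is independent of its direction. Thus the positive semidefinite matrix $I-A$ has trace $\|\mu\|^2$. Choose a unit vector $a$ with $\langle a,\cdot\rangle\ge0$ on $K$. Then (F3) gives $1-\|\mu\|^2\le\langle a,Aa\rangle\le\|\mu\|^2$. The upper bound on $\|\mu\|^2$ follows from the Wasserstein inequality for $\gamma$.

(ii) For symmetric $M$, the centered variables $\langle M,\bar g\rangle$, $\langle M,Q\rangle$ and $\langle M,Y\rangle$ have gradients $M$, $2M\bar g$ and $3M(Q)$. Apply the Poincaré inequality to each in turn. The consequences follow from (1) and $\|A\|\le\sqrt N$.

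(iii) Since $\nu\le e^{\beta N}\gamma$, the volume bounds for balls and caps give

$$\Pr\{\|g_\perp\|\le t\sqrt N\}\le(Ct)^{N-1},\qquad\Pr\{1-R^2\le t^2\}\le(Ct)^{N-2}.\tag{2}$$

This proves $s\ge c$ and the first two estimates. The function $\|g_\perp\|$ is 1-Lipschitz with second moment $sN-O(1)$, which gives the estimate for $r-1$. Given $g'$, both $\langle\bar g,\bar g'\rangle$ and $\langle g_\perp,g'_\perp\rangle=sNrr'R$ are centered and $\|\bar g'\|$-Lipschitz, so both are $O(\sqrt N)$. Finally,

$$\langle Q,Q'\rangle=\langle\bar g,\bar g'\rangle^2-\langle\bar g,A\bar g\rangle-\langle\bar g',A\bar g'\rangle+\operatorname{tr}A^2,$$

and each term is $O(N)$. □

In Lemmas 2–6 the cone $K$ is thick and $N$ is large. Put $M_k=\nu[v^{\otimes k}]$, so that $\|M_k\|^2=\nu[R^k]$.

**Lemma 2.** *We have $\|T\|\le6\|\mu\|$ and*

$$\|M_1\|\le C\varepsilon,\qquad\|(sN)^{3/2}M_3-T\|\le C,\qquad\|M_5\|^2\le C\varepsilon^2/\|\mu\|.$$

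*Proof.* With $\zeta$ as in (F1), the vector $D=\bar g-\zeta$ is a centered 1-Lipschitz function of $\zeta$. Since $(1-t)^2\le1-t^2$ on $[0,1]$, two uses of the Gaussian Poincaré inequality give

$$\mathbb E\|D\|^2\le\mathbb E\|I-\nabla\Psi\|^2\le N-\mathbb E\|\nabla\Psi\|^2\le N-\operatorname{tr}A=\|\mu\|^2.$$

For odd $k$ we have $\mathbb E\zeta^{\otimes k}=0$, and therefore

$$\nu[\bar g^{\otimes k}]=\sum_{j=0}^{k-1}\mathbb E\big[\zeta^{\otimes j}\otimes D\otimes\bar g^{\otimes(k-1-j)}\big].\tag{3}$$

Take $k=3$. As $\mathbb ED=0$, we may center the product $X$ of the other two factors in each term. Then $[X]\le2$ by the Gaussian Poincaré inequality, and (1) gives $\|T\|\le6\|\mu\|$.

The tensor $(sN)^{k/2}M_k$ is the projection onto $(e^\perp)^{\otimes k}$ of

$$\nu[\bar g^{\otimes k}]+\nu[(r^{-k}-1)\bar g^{\otimes k}].\tag{4}$$

For $k=3$ the second term is $O(N^{-1/2})[\bar g^{\otimes3}]=O(1)$. The projection changes $T$ by at most $3\|T(e)\|\le6$. This proves the estimate for $M_3$.

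For $k=5$ the second term of (4) has squared norm

$$\nu\big[(r^{-5}-1)(r'^{-5}-1)\langle\bar g,\bar g'\rangle^5\big]=O(N^{3/2}).$$

In the same way, each term of (3) has squared norm at most $CN^2\|\langle D,D'\rangle\|_2$. This is at most $CN^2\|\mu\|$, because $[D]\le1$. Hence $\|M_5\|^2\le C\|\mu\|/N^3$.

For $k=1$ write $1/r=1-(r^2-1)/2+W$, where $W=(r-1)^2(r+2)/(2r)$ is $O(1/N)$ in $L^2$. We have $sNr^2=\|g\|^2-g_e^2$ and $\nu[g_\perp]=0$. Independence of length and direction also gives $\nu[\|g\|^2g_\perp]=0$. So by (1) and the Poincaré inequality,

$$\sqrt{sN}\,\|M_1\|\le\frac{\sqrt{\operatorname{Var}(g_e^2)}}{2sN}+\frac CN\le\frac{C\|\mu\|}N.\qquad\square$$

Write a standard Gaussian test point as $\omega e+x$ with $x\in e^\perp$. Its inner product with $g$ is $\sqrt{sN}\,r\,(\omega L\theta+\langle v,x\rangle)$. Define

$$P(h,x)=\nu\{h\theta+\langle v,x\rangle>0\}-\tfrac12,\qquad p(x)=P(0,x).$$

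The vote predicts the sign of $P(\omega L,x)$, and the opposite prediction costs an additional $2|P(\omega L,x)|$. For $x\ne0$, $P$ is continuous in $h$. It is nondecreasing in $h$ because $\theta\ge0$. Let $p_k$ be the Hermite component of $p$ of degree $k$.

**Lemma 3.** *With norms taken over $x$, the following hold.*

*(i) $\|p\|_2\le C\varepsilon$, $\ \|p-p_1-p_3\|_2^2\le C\varepsilon^2/\|\mu\|$, and $\|p_3\|_2^2=\|T\|^2/(12\pi(sN)^3)+O(\varepsilon^2/\|\mu\|)$.*

*(ii) $\|P(h,\cdot)-p\|_2\le C|h|$. If $h\to0$ and $\|\mu\|\to\infty$, then $\|P(h,\cdot)-p-\varphi(0)h\|_2=o(|h|)$.*

*(iii) The zero $\tau(x)$ of $P(\cdot,x)$ nearest to $0$ satisfies $|\tau(x)|\le C|p(x)|\,\|x\|/\sqrt N$.*

*Proof.* (i) We have $p_0=0$, and by (F2), $\|p_k\|_2^2=\|M_k\|^2\,\Phi^{(k)}(0)^2/k!$ for $k\ge1$. The coefficients $\Phi^{(k)}(0)^2/k!$ vanish for even $k$, sum to $1/4$, and equal $1/(12\pi)$ at $k=3$. The terms with $k\ge7$ contribute at most $\nu[|R|^7]=O(N^{-7/2})$. Lemma 2 handles the others.

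(ii) The mean of $P(h,\cdot)-p$ is $\nu[\Phi(h\theta)-\frac12]=O(|h|)$. In the stated limit it equals $(\varphi(0)+o(1))h$, because $\theta\to1$ in $L^2$. By (F2) the variance is at most

$$h^2\,\nu\big[\theta\theta'|R|/(1-|R|)\big]=O(h^2N^{-1/2}).$$

Since $\|\mu\|^2\le N$, this is $o(h^2)$ in the stated limit.

(iii) Fix $x\neq0$. The pair $G=g_e/\|\mu\|$, $\xi=\langle g,x\rangle/\sqrt{sN}$ is log-concave with mean $(1,0)$, and $P(h,x)=\nu\{hG+\xi>0\}-\frac12$. We have $G\ge0$, so $\operatorname{Var}G\le1$. The standard deviation $\varsigma$ of $\xi$ is at most $\|x\|/\sqrt{sN}$.

Choose isotropic coordinates for the pair, the first being $\xi/\varsigma$. On the disc in (F3) we have $G\ge1/2$, and hence

$$|P(h,x)-p(x)|\ge c\min(|h|/\varsigma,1).$$

If $|p(x)|<c$, this gives $|\tau|\le\varsigma|p(x)|/c$.

Otherwise it suffices to show $|\tau|\le32\varsigma$. This follows from $\nu\{|\xi|>2\varsigma\}\le\frac14$ and $\nu\{G\le\frac1{16}\}\le\frac14$. For the latter, use the density bound in (F3) if $\operatorname{Var}G\ge\frac1{16}$, and Chebyshev's inequality if not. □

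**Proposition 1.** *Every thick cone satisfies*

$$\mathrm{gap}(K)\le\mathrm{exc}(e)\le C\|\mu\|/N^{5/2}.\tag{5}$$

*Along any sequence of thick cones with $\|\mu\|\to\infty$,*

$$\mathrm{gap}(K)=\frac{\|T\|^2}{12\pi\|\mu\|(\operatorname{tr}A)^{5/2}}+o\!\left(\frac{\|\mu\|}{N^{5/2}}\right).\tag{6}$$

*Proof.* For bounded $N$, (5) follows from $\|\mu\|^2\ge1/2$, so let $N$ be large. The half-space $e$ incurs excess error only when $\omega L$ lies between $0$ and $\tau(x)$, and there $|P|\le|p(x)|$. Since $p(x)$ is independent of $\|x\|$, Lemma 3 gives

$$\mathrm{exc}(e)\le\mathbb E|p\tau|/L\le C\varepsilon^2/L.$$

As $\varepsilon^2/L=\sqrt s\,\|\mu\|/N^{5/2}$, this proves (5).

If $\langle w,e\rangle<0$, reflecting $w$ in $e^\perp$ does not increase its angle to any point of $K$. So $\mathrm{gap}(K)$ is the infimum of $\mathrm{exc}(w)$ over $w\in e+e^\perp$. In the variable $y=\omega L/\varepsilon$, such a half-space predicts the sign of $y-l(x)$, where $l$ is an arbitrary linear form. With $U_y=P(\varepsilon y,\cdot)/\varepsilon$ we get

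$$\frac{L}{2\varepsilon^2}\,\mathrm{exc}(w)=\mathbb E_x\int|U_y|\,\mathbf 1\{U_y\cdot(y-l)<0\}\,\varphi(\varepsilon y/L)\,dy.\tag{7}$$

Put $y_0=-U_0/\varphi(0)$. By Lemma 3(i), $y_0$ is within $o(1)$ in $L^2$ of a cubic polynomial of bounded norm. By (F2), $y_0^2$ is therefore uniformly integrable along the sequence.

The integrand in (7) is 1-Lipschitz in $U_y$, and $\varepsilon/L\to0$. By Lemma 3(ii), for fixed $y_1$ the part of (7) with $|y|\le y_1$ equals

$$\varphi(0)^2\,\mathbb E_x\int_{-y_1}^{y_1}|y-y_0|\,\mathbf 1\{y\text{ is between }y_0\text{ and }l\}\,dy+o(1),\tag{8}$$

uniformly in $l$. If $\|l\|_2$ stays bounded, then as $y_1\to\infty$ the first term of (8) tends to $\frac12\|U_0+\varphi(0)l\|_2^2$, uniformly along the sequence. The minimum of this expression is $\|p-p_1\|_2^2/(2\varepsilon^2)$, attained at $l=-p_1/(\varepsilon\varphi(0))$.

For the lower bound choose $l$ to minimize (7) up to $o(1)$. Then $\|l\|_2$ is bounded. Indeed, otherwise for every large $y_1$ the event $\{|y_0|\le y_1/2,\ |l|>y_1\}$ would have probability at least $1/2$ along a subsequence. Then (8) would exceed $cy_1^2$, contradicting (5). Thus the infimum of (7) is at least $\|p-p_1\|_2^2/(2\varepsilon^2)-o(1)$.

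For the upper bound take $l=-p_1/(\varepsilon\varphi(0))$, a Gaussian variable of bounded variance. The integrand in (7) vanishes unless $y$ lies between $0$ and $\tau/\varepsilon$ or between $0$ and $l$. By Lemma 3(ii), the part with $|y|>y_1$ is at most

$$\mathbb E\big[|U_0\tau/\varepsilon|\,\mathbf 1\{|\tau|>\varepsilon y_1\}\big]+C\int_{|y|>y_1}(1+|y|)\Pr\{|l|\ge|y|\}^{1/2}dy.$$

Both terms tend to $0$ uniformly as $y_1\to\infty$. For the first, use Lemma 3(iii), the uniform integrability of $U_0^2$, and its independence of $\|x\|$.

Hence $\mathrm{gap}(K)=(\|p-p_1\|_2^2+o(\varepsilon^2))/L$, and Lemma 3(i) gives (6). □

We next add one constraint to a polyhedral cone $K$. Let $a\sim\mathcal N(0,I/N)$ and put

$$z=\frac{\langle g,a\rangle}{\sqrt s},\qquad t=\frac{\langle\mu,a\rangle}{\sqrt s},\qquad b=\frac{Aa}{\sqrt s},\qquad B=\frac{T(a)}{\sqrt s}.$$

Then $t\sim\mathcal N(0,(1-s)/s)$. Let $F_{-1}=\max(z,0)$, $F_0=\mathbf 1\{z>0\}$ and $F_1=\delta(z)$. Thus $\nu[F_1\psi]$ is a surface integral over the section $z=0$. Write $\Phi^{(-1)}(t)=t\Phi(t)+\varphi(t)$.

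**Lemma 4.** *For $j\in\{-1,0,1\}$, with errors tending to $0$ in $L^2$ over $a$ as $N\to\infty$,*

$$\nu[F_j]\approx\Phi^{(j)}(t),\qquad\nu[F_j\bar g]\approx\Phi^{(j+1)}(t)\,b,\qquad\nu[F_jQ]\approx\Phi^{(j+1)}(t)\,B+\Phi^{(j+2)}(t)\,b\otimes b.$$

*Proof.* Write $\sqrt Na=\omega e+x$ with $x\perp e$, and let $\lambda=\omega L\theta$. Then $z=r(\lambda+\langle v,x\rangle)$ and $t=\omega L$. By Lemma 1,

$$\lambda-t=\omega\Big(\frac{g_e-\|\mu\|}{r\sqrt{sN}}+L\big(r^{-1}-1\big)\Big)=O(N^{-1/2})$$

in each fixed $L^n$. For $\psi\in\{1,\bar g,Q\}$, the expansion in (F2), integrated or differentiated in $\lambda$, gives

$$\nu[F_j\psi]=\sum_{k\ge0}\frac1{k!}\,\nu\big[r^{-j}\Phi^{(j+k)}(\lambda)\,\mathrm{He}_k(\langle v,x\rangle)\,\psi\big].\tag{9}$$

The terms are orthogonal. For any weight $W=W(\omega,g)$, with $W'=W(\omega,g')$,

$$\big\|\nu[W\,\mathrm{He}_k(\langle v,x\rangle)\,\psi]\big\|_2^2=k!\;\mathbb E_\omega\nu\big[WW'R^k\langle\psi,\psi'\rangle\big].\tag{10}$$

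So the terms of (9) with $k\ge3$ have total squared norm at most

$$\nu\big[(rr')^{-j}\,|\langle\psi,\psi'\rangle|\,|R|^3/(1-|R|)\big]=O(N^{-1/2}).$$

This domination also justifies (9) for $j=1$. Replace $\delta(z)$ by $\eta^{-1}\mathbf 1\{0<z<\eta\}$, whose coefficients obey the same bounds, and let $\eta\downarrow0$. The left side converges for almost every $a$, and the right side converges in $L^2$.

For $k\le2$ replace the weight in (9) by $r^k\Phi^{(j+k)}(t)$. The difference of the weights is $O(N^{-1/2})$ in each fixed $L^n$. Its contribution is $o(1)$, by (1) for $k=0$ and by (10) for $k=1,2$. With $a_\perp=x/\sqrt N$ and $H=a_\perp^{\otimes2}-\mathbb Ea_\perp^{\otimes2}$, what remains is

$$\Phi^{(j)}(t)\,\nu[\psi]+\frac{\Phi^{(j+1)}(t)}{\sqrt s}\,\nu[\langle\bar g,a_\perp\rangle\psi]+\frac{\Phi^{(j+2)}(t)}{2s}\,\nu[\langle H,\bar g^{\otimes2}\rangle\psi].$$

For $\psi=1$ and $\psi=\bar g$ the last term is $o(1)$ by (10). For $\psi=Q$ we have

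$$\nu[\langle H,\bar g^{\otimes2}\rangle Q]=2AHA+\kappa(H).$$

Here $\mathbb E\|\kappa(H)\|^2\le2\|\kappa\|^2/N^2=O(1/N)$, and $AHA=(Aa_\perp)^{\otimes2}+O(N^{-1/2})$. Finally, replacing $a_\perp$ by $a$ costs $O(N^{-1/2})$ by Lemma 1(ii). □

Let $Z=\nu[F_0]$. When $Z>0$, a superscript $+$ marks objects belonging to the cone $K^+=K\cap\{z\ge0\}$. Let $\Lambda$ be the quadratic Wasserstein distance between $\nu$ and $\nu^+$, with $\Lambda=0$ if $Z=0$.

**Lemma 5.** *Each moment of $\Lambda$ is bounded uniformly in $K$ and $N$.*

*Proof.* We have $\Lambda^2\le\min(2\ln(1/Z),4N)$. It therefore suffices to prove $\Pr\{Z<e^{-Cn}\}\le Ce^{-cn}$ for $2\le n\le cN$.

Let $S_n(a)$ be the $L^n(\nu)$ norm of $\max(\langle\bar g,a\rangle,0)$. By (F1) it is $C\sqrt n$-Lipschitz in $a$. Integrating over $a$ first shows $(\mathbb ES_n^n)^{1/n}\ge c\sqrt n$, while Gaussian concentration gives $\|S_n-\mathbb ES_n\|_n\le Cn/\sqrt N$. Hence $\mathbb ES_n\ge c\sqrt n$ when $n/N$ is sufficiently small.

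Outside an event of probability $2e^{-cN}$ we then have $S_n\ge c\sqrt n$ and $\|a\|\le2$, so that $S_{2n}\le C\sqrt n$. The Paley–Zygmund inequality, applied to the $n$-th power, gives

$$\nu\{\langle\bar g,a\rangle>c\sqrt n\}\ge e^{-Cn}.$$

Since $\langle\mu,a\rangle$ is centered Gaussian with variance at most 1, it exceeds $-c\sqrt n$ with probability at least $1-e^{-c^2n/2}$. □

Put $(\psi_0,\psi_1,\psi_2)=(1,\bar g^+,Q^+)$ and

$$X_k=Z^{-2}\big\langle\nu[F_{-1}\psi_k],\,\nu[F_1\psi_k]\big\rangle,$$

with $X_k=0$ if $Z=0$. We compare these variables with

$$\tilde X_0=-\ell'',\qquad\tilde X_1=\ell''(1+\ell'')\frac\chi s,\qquad\tilde X_2=\ell''(1+\ell'')\frac{\|T\|^2}{sN}+(\ell''')^2\frac{\chi^2}{s^2},$$

where the derivatives are evaluated at $t$. The numbers $1+\ell''(t)$ and $\ell'''(t)$ are the variance and third central moment of a standard normal variable conditioned to exceed $-t$. As in Lemma 1(ii), $-1<\ell''\le0$ and $|\ell'''|\le2$. So the $\tilde X_k$ are bounded.

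**Lemma 6.** *As $N\to\infty$, $\mathbb E[Z|X_k-\tilde X_k|]\to0$ for $k=0,1,2$. The norms of $\mu^+-\mu$, $A^+-A$ and $T^+-T$ are bounded in probability.*

*Proof.* By Lemma 4, $Z\approx\Phi(t)$, so $1/Z$ is bounded in probability. With $d=\mu^+-\mu=\nu^+[\bar g]$,

$$A^+-A=\nu^+[Q]-d^{\otimes2},\qquad T^+-T=\nu^+[Y]-3\operatorname{Sym}\big((A^+-A)\otimes d\big)-d^{\otimes3}.$$

By (1), the norms of $d$, $\nu^+[Q]$ and $\nu^+[Y]$ are at most $6/\sqrt Z$. This proves the second assertion.

We also have

$$\bar g^+=\bar g-d,\qquad Q^+=Q-d\otimes\bar g-\bar g\otimes d+2d^{\otimes2}-\nu^+[Q].\tag{11}$$

Let $\phi_j=\Phi^{(j)}/\Phi$, so that $\phi_j'=\phi_{j+1}-\phi_j\phi_1$. Lemma 4 gives $d\approx\phi_1b$ and $\nu^+[Q]\approx\phi_1B+\phi_2b^{\otimes2}$ in probability. Substituting in (11) and using Lemma 4 again,

$$\frac{\nu[F_j]}Z\approx\phi_j,\qquad\frac{\nu[F_j\bar g^+]}Z\approx\phi_j'\,b,\qquad\frac{\nu[F_jQ^+]}Z\approx\phi_j'\,B+\phi_j''\,b^{\otimes2}.$$

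Here $\phi_1=\ell'$, $\phi_{-1}=t+\ell'$ and $\phi_{-1}\phi_1=-\ell''$.

The quadratic forms $\|b\|^2$ and $\|B\|^2$ in $a$ have bounded operator norm. They therefore concentrate at their means $\chi/s$ and $\|T\|^2/(sN)$. The vector $T((Aa)^{\otimes2})$ has mean $T(A^2)/N=O(N^{-1/2})$ and total variance at most $2\|T\|^2/N^2$. Hence $\langle B,b^{\otimes2}\rangle\to0$ in probability. Together these facts show that $X_k-\tilde X_k\to0$ in probability.

It remains to check uniform integrability of $ZX_k$. An optimal coupling and (1) give $\|d\|\le\Lambda$ and $\|\nu^+[Q]\|\le2\Lambda+\Lambda^2$. By (11) and Lemma 4, $\|\nu[F_1\psi_k]\|$ is at most $1+\Lambda^2$ times a variable bounded in $L^2$.

The other factor $\nu[F_{-1}\psi_k]/Z$ is $s^{-1/2}$ times $\langle\mu^+,a\rangle$, $A^+a$ or $T^+(a)$. Its norm is at most $|t|+C(1+\Lambda)\|a\|$. By Lemma 5 and Hölder's inequality, $ZX_k$ is bounded in $L^{3/2}$. □

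*Proof of Theorem 1.* Draw the target from $\gamma$ and the inputs $x_i$ from $\mathcal N(0,I/N)$. With $y_i$ the labels, put $a_i=y_ix_i$ and

$$K_m=\{g:\langle g,a_i\rangle\ge0\text{ for }i\le m\}.$$

The posterior law of the target is $\gamma(\cdot\mid K_m)$, so $\Omega_m(f^*)-\Omega_m(f^\circ)=\mathbb E\,\mathrm{gap}(K_m)$. From now on $\nu,\mu,A,T,s,\chi$ belong to $K_m$.

There are at most $2^m$ labelings, and the probability of each is the measure of its cone. Hence

$$\Pr\{\gamma(K_m)<2^{-m}e^{-n}\}\le e^{-n}\qquad(n>0).$$

With $\beta=\alpha_0+1$, the event $\mathcal G$ that $K_m$ is thick has probability at least $1-e^{-N}$. By Lemma 1(i), $\rho=\|\mu\|^2/m$ has bounded moments of every order. Part (i) now follows from (5).

For (ii) take $\alpha_0>\alpha$. For a tensor-valued polynomial $\psi$, the divergence theorem on $K_m$ gives

$$\nu[g\otimes\psi]=\nu[\nabla\psi]+\sum_{i=1}^ma_i\otimes\frac1{\gamma(K_m)}\int_{K^{(i)}}\delta(\langle g,a_i\rangle)\,\psi\,d\gamma,$$

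where $K^{(i)}$ is the cone without the $i$-th constraint. Take $\psi=1,\bar g,Q$ and form the inner product with the left side. This yields

$$\|\mu\|^2=\sum_iX_0^{(i)},\qquad\operatorname{tr}A^2-\operatorname{tr}A=\sum_iX_1^{(i)},\qquad\|T\|^2=\sum_iX_2^{(i)},\tag{12}$$

where $X_k^{(i)}$ is $X_k$ for the cone $K^{(i)}$ and the vector $a_i$.

Given the other examples, $a_m$ has density $2Z$ with respect to $\mathcal N(0,I/N)$. On $\mathcal G$ the cone $K_{m-1}$ is also thick. Let $h=h(\rho,\chi)$ be bounded and Lipschitz, multiply (12) by $h\mathbf 1_{\mathcal G}$, and take expectations.

By exchangeability we need only the term $i=m$. By Lemma 6 we may replace $X_k$ by $\tilde X_k$. The same lemma shows that $\rho$, $s$, $\chi$ and $\|T\|^2/N$ change by $o(1)$ in probability between $K_{m-1}$ and $K_m$. We may therefore hold them fixed while integrating over $a_m$, with weight $2Z\approx2\Phi(t)$. Note that

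$$-2\,\mathbb E[\Phi\ell'']=2\,\mathbb E\big[t\varphi(t)+\Phi\cdot(\ell')^2\big]=J_1.$$

With expectations restricted to $\mathcal G$ and $J_k$ evaluated at $1-s$, we obtain

$$\mathbb E\big[h\cdot(\rho-J_1)\big]\to0,\qquad\mathbb E\Big[h\cdot\Big(\chi-s-\alpha(J_2-J_1)\frac\chi s\Big)\Big]\to0,\tag{13}$$

$$\mathbb E\Big[\frac{\|T\|^2}m\Big(1-\frac{\alpha(J_2-J_1)}s\Big)-\frac{J_3\chi^2}{s^2}\Big]\to0.\tag{14}$$

Since $h$ is arbitrary and $1-s=\rho m/N$, every subsequential limit in law of $\rho$ satisfies $\rho=J_1(\alpha\rho)$ almost surely.

By symmetry, $J_1(q)$ is the expectation of the even function $\varphi(t)^2/(\Phi(t)\Phi(-t))$. Its logarithmic derivative is $-\int_{-t}^t(1+\ell'')$, which is negative for $t>0$. So $J_1$ decreases continuously from $2/\pi$ to $0$ on $[0,1)$, and $q=\alpha J_1(q)$ has exactly one solution. It follows that $\rho\to J_1(q)>0$ and $s\to1-q$ in probability.

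In the limit $s+\alpha J_1=1$, so the second relation in (13) becomes

$$\chi(1-\alpha J_2)=(1-q)^2.$$

This shows that $1-\alpha J_2>0$ and determines the limit of $\chi$ in probability. As $\|T\|^2/m\le36\rho$ is uniformly integrable, (14) gives

$$\frac{\mathbb E\|T\|^2}m\longrightarrow\frac{(1-q)^3J_3}{(1-\alpha J_2)^3}.$$

Finally $\|\mu\|\to\infty$ in probability, so (6) shows that

$$\frac{N^{5/2}}{\sqrt m}\,\mathrm{gap}(K_m)-\frac{\|T\|^2/m}{12\pi\sqrt{J_1}\,(1-q)^{5/2}}\longrightarrow0$$

in probability. By (5) the convergence also holds in $L^1$, since the complement of $\mathcal G$ contributes at most $N^{5/2}e^{-N}$ to the first term. Taking expectations gives $\Gamma(\alpha)$. It is positive because $\ell'''$ is continuous and $\ell'''(0)=\sqrt{2/\pi}\,(4/\pi-1)\ne0$. □

## 4 Previous bounds

Long [11] proved that order $N/\epsilon$ examples are needed for error $\epsilon$ under the uniform distribution. Proper algorithms attain this order; Bousquet, Hanneke, Moran and Zhivotovskiy [4] show that the support vector machine does so under every distribution. These results compare proper and improper learning up to constant factors.

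The Bayes point was proposed as a substitute for the vote [8, 17]. Gilad-Bachrach, Navot and Tishby [7] used Grünbaum's inequality for log-concave posteriors to bound the loss by a constant factor. Bernstein, Farhang and Yue [2] give related bounds.

In the proportional limit, Opper and Haussler [15] computed the error of the vote by the replica method, and Watkin [17] argued that a single half-space has the same limiting error. The equation $q=\alpha J_1(q)$ belongs to this literature and was made rigorous by Barbier et al. [1]. We rederive it only because the same argument gives $\chi$ and $\|T\|^2$. These works determine the first-order term. We know of no earlier determination of the order of the difference between the two errors.

Several of our tools have precedents. Klartag and Sodin [9] showed that typical marginals of product measures are Gaussian to within $O(1/N)$. Bobkov, Chistyakov and Götze [3] proved a version, with a logarithmic factor, for isotropic measures satisfying a Poincaré inequality. Lemma 3(i) exploits the same cancellation. Bounding third moments by a Poincaré inequality goes back at least to Eldan [6]. Adding one constraint at a time is the cavity method of Mézard [14] and Talagrand [16], and Lemma 5 is a variant of an estimate in [16].

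## 5 Evaluation of improper hypotheses

In [13] the benefit of domain knowledge is measured against $f^*$. One could object that a learner without such knowledge might do better with a richer hypothesis, such as a nonlinear kernel machine or an ensemble. Theorem 1 limits the resulting gain in expected error to $C\sqrt m/N^{5/2}$. This gain can be compared directly with the cost of data.

**Corollary 1.** *For every $\alpha_0$ there are $c>0$ and $N_0$ such that, for $N\ge N_0$, $1\le m\le\alpha_0N$ and every algorithm $f$,*

$$\Omega_{m+1}(f^*)\le\Omega_m(f)-c/N.$$

*Proof.* Let $e$ belong to $K_m$. By (5) its expected error is at most $\Omega_m(f)+C/N^2$. Write the unit target as $u=u_ee+u_\perp$. By (2) and the concentration of $\|g\|$, we have $\|u_\perp\|\ge c$ outside an event of exponentially small probability.

Given a new Gaussian example $x$ with label $y$, let $w=e+\eta yx_\perp$, where $0<\eta\le1/N$. The variable $\Delta=\langle u,w\rangle/\|w\|-u_e$ differs from $\eta y\langle u_\perp,x\rangle$ by at most $\eta^2\|x\|^2/2$. Hence

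$$\mathbb E_x\Delta\ge\eta\sqrt{2/\pi}\,\|u_\perp\|^2-\eta^2N/2,\qquad\mathbb E_x\Delta^2\le C\eta^2.$$

For $\|u_\perp\|\ge c$ we have

$$\arccos(u_e+\Delta)\le\arccos u_e-\Delta/\|u_\perp\|+C\Delta^2.$$

With $\eta$ a sufficiently small multiple of $1/N$, the expected error of $w$ is thus at least $c/N$ below that of $e$. On $m+1$ examples the Bayes point does at least as well as $w$. □

Now fix $\epsilon\in(0,1/2)$. Let $m_{\mathrm{all}}$ be the smallest sample size at which some algorithm has expected error at most $\epsilon$ for every target. Let $m_{\mathrm{proper}}$ be the same quantity for proper algorithms. The VC bound gives $m_{\mathrm{all}}=O(N)$, and $f^*$ has the same expected error for all targets. So for all sufficiently large $N$,

$$m_{\mathrm{all}}\le m_{\mathrm{proper}}\le m_{\mathrm{all}}+1.$$
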